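\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Db}{\overline{\mathcal D}}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\U}{\mathcal U}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic replicator dynamics never averages to a mixed strategy:\\ a sharp logarithmic switching law for all finite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
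Replicator dynamics often finds mixed equilibria on time average, even when it does not converge. We show that It\^o payoff noise of Foster--Young type, however weak, destroys this property in every finite game. For any number of players and any smooth nondegenerate noise, the time averages almost surely do not converge to a mixed strategy profile, and we bound their oscillation explicitly from below. The cause is a universal slowing down. Up to time $t$, play switches between pure profiles only $O(\ln t)$ times, and the product of the saddle ratios of the edges it crosses is essentially at most $t^{d-1}$, where $d$ is the dimension of the strategy space. The law holds for all elliptic diffusions on products of simplices that satisfy a sign condition at the corners, and in this class the exponent $d-1$ is optimal in every dimension. Generically it follows that a trajectory either locks in at a pure profile or has no time average, and that the physical measures are exactly the Dirac measures at the sinks.
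\end{abstract}

\section{Introduction}

The standard dynamical justification of a mixed Nash equilibrium is statistical. Learning agents may cycle forever, but the frequencies with which they use their actions settle down. For example, if an orbit of replicator dynamics in a two-player game stays away from the boundary, then its time average approaches the set of equilibria \cite{HS}. Since real payoffs fluctuate, it matters whether this justification survives noise.

Engel and Piliouras \cite{EP} studied replicator dynamics with It\^o payoff noise in two-player zero-sum games. They found that every invariant measure is a mixture of Dirac measures at pure profiles. Every such mixture is invariant, so this does not tell us which statistics are observed. In particular, it is compatible with the process visiting the pure profiles with exactly the equilibrium frequencies. They proposed to describe the observed behavior by a physical measure, and left open both the regime of intermediate noise and the constraints that time averages place on the invariant measures. This leads to the following questions.

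\medskip
\textit{Can the frequencies of play of stochastic replicator dynamics converge to a mixed profile, in any game at all? How often do the players change their minds? Which measures are physical?}
\medskip

{\bf Our results.} We answer these questions for all finite games and all smooth nondegenerate noise. The noise may be state dependent, correlated across players, and of any strength. Let $d$ be the dimension of the space of mixed profiles. The following statements hold almost surely.

First, switching obeys a logarithmic law (Theorem~\ref{thm:main}). Up to time $t$, the process spends only time $O(\ln t)$ away from the pure profiles and moves between them only $O(\ln t)$ times. Apart from a number that is negligible on this scale, these moves are profitable unilateral deviations. Each such deviation $e$ has an explicit saddle ratio $\rho_e>1$, and
\[
\prod_{\text{switches before time }t}\rho_e\;\le\; t^{\,d-1+o(1)},
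\]
where $t\to\infty$ first and the neighborhoods used to detect switches then shrink. Matching Pennies attains equality.

Second, mixed profiles are never learned on average (Corollary~\ref{cor:games}). Suppose for illustration that each payoff is perturbed by white noise of variance $\sigma^2\le\Delta$, where $\Delta$ is the largest gain from a unilateral deviation. Then the time average $\bar X(t)$ satisfies, for every profile $z$,
\[
\limsup_{t\to\infty}\|\bar X(t)-z\|\ \ge\ \frac{\sigma^2}{(d-1)\Delta}\,\dist(z,\text{pure profiles}).
\]
The order $\sigma^2$ is attained in every zero-sum game whose equilibrium is unique and not pure.

Third, under a generic condition, each trajectory either converges to a pure profile or has no time average (Theorem~\ref{thm:dichotomy}). This identifies all physical measures. For small noise there are none if the game has no pure equilibrium, while play converges to a pure equilibrium if the game has no improvement cycle.

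A general game has no conserved cross entropy to serve as a Lyapunov function, so we argue with volume. In logarithmic coordinates a switch along $e$ expands volume by the factor $\rho_e$, whereas the cross-section of the region reachable by time $t$ has size $O(t^{d-1})$. The difficulty is that state-dependent noise can contract volume wherever several strategies are in use. We prove, by induction over faces, that such contraction can always be absorbed by a bounded change of the reference volume. The proof uses only the linearization at the pure profiles, so it also covers many modifications of replicator dynamics.

\section{Related Work}

{\bf Stochastic replicator dynamics.} The model goes back to Foster and Young \cite{FY}. Mertikopoulos and Viossat \cite{MV} derived it from imitation under payoff shocks. They proved that strict equilibria of a noise-adjusted game are stochastically stable, and our statement that sinks attract with positive probability is a version of their result. The zero-sum case is the subject of \cite{EP}; see \cite{BNP} for a discrete-time relative.

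The models with aggregate shocks \cite{FH} and with noisy exponential learning \cite{MM} have a different It\^o correction. For the former, with a single population, Hofbauer and Imhof \cite{HI} proved an averaging principle and criteria for transience, and determined when Lebesgue measure in logarithmic coordinates is invariant. For the latter, time averages do converge in zero-sum games with an interior equilibrium if the learning rate decreases suitably \cite{BM}. Cauvin, Legacci and Mertikopoulos \cite{CLM} showed that under noisy regularized learning, in any game, each player comes arbitrarily close to pure strategies and only pure equilibria can be limits of the trajectory. Results of that kind concern the current state and do not exclude a mixed limit of the time averages.

{\bf Divergent time averages.} An attracting heteroclinic cycle makes time averages oscillate \cite{Gau,Tak}. In games they then trace a Shapley polygon \cite{GH}, and Proposition~\ref{prop:zerosum} is modeled on that observation. The closest stochastic work is by Bakhtin, Raqu\'epas and Young \cite{BRY}, who classified the limits of empirical measures of hyperbolic diffusions on an interval or a polygon. Their results contain the qualitative part of Theorem~\ref{thm:dichotomy} for $d=2$, and they leave higher dimensions open. See \cite{HNS} for three interacting species, and \cite{AB} for slowing down in large deterministic communities. Our law needs no knowledge of the attractor, which need not be a cycle.

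{\bf Methods.} Preservation of volume by deterministic replicator dynamics is classical \cite{HS}. Volume arguments have been used against the stability of mixed equilibria \cite{Flokas} and to prove chaos in discrete time \cite{CP}. We combine this idea with a compactness argument in the spirit of \cite{Lions}, a variational formula for Fisher information of the type in \cite{DV}, and a separation argument like those that produce average Lyapunov functions in persistence theory \cite{Ben}.

\section{Stochastic replicator dynamics in finite games}

\subsection{Model}

Players $k=1,\dots,K$ have finite disjoint strategy sets $S_k$ with union $S$. Let $\Db$ be the product of their simplices, $\D$ its relative interior, and $d=\sum_k(|S_k|-1)\ge2$ its dimension. The \emph{corners} $a=(a_1,\dots,a_K)$ are the pure profiles, and $V$ is the set of corners. We write $i\in a$ if $a$ uses strategy $i$. A \emph{face} is the set of all profiles with a given support, so faces are relatively open and $\D$ is one of them. Two corners are \emph{adjacent} if they differ for exactly one player, that is, if they are the ends of a one-dimensional face, called an \emph{edge}.

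We consider the It\^o equation
\begin{equation}\label{eq:sde}
\rmd X_i=X_i\big(F_i(X)\,\rmd t+R_i(X)\cdot\rmd W\big),\quad i\in S,\qquad X(0)\in\D,
\end{equation}
where $W$ is a standard Brownian motion in $\R^m$, under the following assumptions.
\begin{enumerate}
\item[(A1)] The maps $F_i:\Db\to\R$ and $R_i:\Db\to\R^m$ are $C^\infty$, and $\sum_{i\in S_k}x_iF_i(x)=0$ and $\sum_{i\in S_k}x_iR_i(x)=0$ for all $k$.
\item[(A2)] If $x\in\Db$, $\xi\in\R^S\setminus\{0\}$ and $\sum_{i\in S_k}\xi_i=0$ for all $k$, then $\sum_i\xi_iR_i(x)\ne0$.
\end{enumerate}
The solution exists for all times and every face is invariant. With $\ell_i=F_i-\frac12|R_i|^2$, It\^o's formula and the strong law for martingales give, almost surely,
\begin{equation}\label{eq:log}
\ln X_i(t)=\int_0^t\ell_i(X(s))\,\rmd s+o(t).
\end{equation}

In a \emph{finite game} with multilinear payoffs $\pi_k$, put $v_i(x)=\pi_k(i,x_{-k})$ for $i\in S_k$. Stochastic replicator dynamics is then \eqref{eq:sde} with $F_i=v_i-\pi_k$.

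\subsection{Invasion rates}

By (A1), $F_i(a)=0$ and $R_i(a)=0$ for $i\in a$. If $a'$ arises from $a$ when one player moves to strategy $i$, the \emph{invasion rate} is $\lambda(a,a')=\ell_i(a)$. Our only structural assumption is
\begin{enumerate}
\item[(A3)] $\lambda(a,a')+\lambda(a',a)<0$ for all adjacent corners $a,a'$.
\end{enumerate}
An \emph{arc} is an ordered pair $e=(a,a')$ of adjacent corners with $\lambda(a,a')>0$. We identify it with the corresponding edge and set
\[
\rho_e=\frac{-\lambda(a',a)}{\lambda(a,a')}>1,\qquad w_e=\ln\rho_e,\qquad w=\min_ew_e,
\]
with $w=\infty$ if there are no arcs. A corner $a$ is a \emph{sink} if all $\lambda(a,a')$ are negative. The system is \emph{hyperbolic} if no invasion rate is zero.

For a finite game, let $\gamma(a,a')=\frac12|R_i(a)|^2$ with $i$ as above, let $\gamma$ be the minimum of these numbers, and let $\Delta$ be the largest gain from a unilateral deviation between corners.

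\begin{lem}\label{lem:games}
In every finite game, (A1) and (A2) imply $\gamma>0$, (A3), and $\tanh(w/2)\ge\min\{1,\gamma/\Delta\}$.
\end{lem}
\begin{proof}
If player $k$ moves from $a_k$ to $i$, then $R_i(a)=R_i(a)-R_{a_k}(a)\ne0$ by (A2). So $\gamma>0$. With $p=\pi_k(a')-\pi_k(a)$ we have
\[
\lambda(a,a')=p-\gamma(a,a'),\qquad\lambda(a',a)=-p-\gamma(a',a),
\]
which gives (A3). On an arc, $\gamma<p\le\Delta$ and $\rho_e\ge(p+\gamma)/(p-\gamma)$. Hence $\tanh(w_e/2)\ge\gamma/p\ge\gamma/\Delta$.
\end{proof}

\begin{ex}\label{ex:standard}
Independent payoff shocks with intensities $\sigma_i>0$, as in \cite{MV,EP}, correspond to $R_i(x)=\sigma_i\mathbf e_i-\sum_{j\in S_k}\sigma_jx_j\mathbf e_j$ for $i\in S_k$, where $(\mathbf e_i)$ is the standard basis of $\R^S$. This \emph{standard noise} satisfies (A1) and (A2). If all $\sigma_i=\sigma$, then all $\gamma(a,a')=\sigma^2$. In Matching Pennies with payoffs $\pm1$ and $\sigma^2<2$, there are four arcs. They form a cycle, and each has $\rho_e=(2+\sigma^2)/(2-\sigma^2)$.
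\end{ex}

\section{Long-run statistics of the process}

Throughout this section we assume (A1)--(A3). Constants $C,c>0$ may change from line to line, and $\mu(g)=\int g\,\rmd\mu$.

\subsection{Some basic notions}

We measure mixing by $\kappa(x)=\sum_ix_i(1-x_i)$, which is comparable to $\dist(x,V)$. Put
\[
\bar X(t)=\frac1t\int_0^tX(s)\,\rmd s,\qquad \nu_t=\frac1{\ln t}\int_0^t\delta_{X(s)}\,\rmd s\quad(t>1).
\]
We regard $\nu_t$ as a measure on $\Db\setminus V$. A probability measure is \emph{physical} if, for some starting point in $\D$, the empirical measures $\frac1t\int_0^t\delta_{X(s)}\rmd s$ converge to it weakly with positive probability. This is a weaker requirement than the one in \cite{EP}.

To count switches, let $m_a(x)=1-\prod_kx_{a_k}$ and, for $0<\delta\le\frac14$, let $\U_a=\{m_a\le\delta\}$. These are disjoint neighborhoods of the corners. Let $\tau_0$ be the first time at which $X$ lies in one of them, say $\U_{a(0)}$. Let $\tau_{n+1}$ be the first time after $\tau_n$ at which $X$ lies in some $\U_{a(n+1)}$ with $a(n+1)\ne a(n)$. We call $a(n)$ the \emph{label} during $[\tau_n,\tau_{n+1})$. Let $N^\delta_{(a,a')}(t)$ be the number of switches from label $a$ to label $a'$ up to time $t$. Let $N^\delta(t)$ be the total number of switches, and $N^\delta_*(t)$ the number of those for which $(a,a')$ is not an arc.

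\subsection{The generator}

Given a corner $a$, the coordinates $u_i=\ln(x_i/x_{a_k})$, $i\in S_k\setminus\{a_k\}$, identify $\D$ with $\R^d$. A change of $a$ is a linear change of coordinates with determinant $\pm1$, so Lebesgue measure $\rmd u$ does not depend on $a$. Densities and integrals without a specified measure refer to $\rmd u$. The generator is
\[
\LL=\dv(G\nabla\,\cdot\,)+\beta\cdot\nabla,
\]
where, for $i\in S_k$ and $j\in S_l$,
\[
G_{ij}=\tfrac12(R_i-R_{a_k})\cdot(R_j-R_{a_l}),\qquad\beta_i=\ell_i-\ell_{a_k}-\sum_j\partial_jG_{ij}.
\]
We define
\[
D=\dv\beta=-\LL^*1,\qquad\Gamma(\psi)=\nabla\psi\cdot G\nabla\psi,\qquad I(\mu)=4\int\Gamma(\sqrt\mu).
\]
These do not depend on $a$. The quantity $I(\mu)+\mu(D)$ is the rate at which the entropy of a density $\mu$ grows under the diffusion. For a finite game with standard noise one finds $D=\sum_i\sigma_i^2x_i(1-x_i)$, but in general $D$ takes both signs.

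Since $\partial_ix_j=x_j(\delta_{ij}-x_i)$ when $i,j$ belong to the same player, and $\partial_ix_j=0$ otherwise, $\partial_i$ extends to a smooth vector field on $\Db$. It vanishes at all corners and on $\{x_i=0\}$. Thus $G,\beta,D$ extend smoothly to $\Db$, the matrix $G$ is uniformly positive definite by (A2), and
\begin{equation}\label{eq:kappa}
|D|\le C\kappa,\qquad|\nabla\phi|+|\LL\phi|\le C\|\phi\|_{C^2(\Db)}\,\kappa .
\end{equation}
We also note that
\begin{equation}\label{eq:slab}
\kappa\ge c\quad\text{on each slab }\{-1\le u_i\le0,\ u_j\le0\text{ for }j\ne i\}.
\end{equation}
These slabs have infinite volume because $d\ge2$.

The restriction of \eqref{eq:sde} to the closure of a face $\F$ again satisfies (A1)--(A3), so it has its own $\LL_\F$, $D_\F$ and $I_\F$. Choosing $a$ among the corners of $\F$ shows that $\LL_\F$ and $D_\F$ are the restrictions of $\LL$ and $D$. A \emph{steady state} on a face $\F$ of positive dimension is a nonzero nonnegative Radon measure $\mu$ on $\F$, possibly of infinite mass, with $\LL_\F^*\mu=0$. By elliptic regularity and the strong maximum principle it has a smooth positive density. It has \emph{finite energy} if $I_\F(\mu)+\mu(\kappa)<\infty$.

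On an arc $e=(a,a')$, let the coordinate $u$ run from $a$ at $-\infty$ to $a'$ at $+\infty$, and define the density
\[
\mu_e(u)=\int_u^\infty\exp\Big(-\int_u^s\frac\beta G\Big)\frac{\rmd s}{G(s)}.
\]
It describes a unit current flowing from $a$ to $a'$.

\begin{lem}\label{lem:edge}
\begin{enumerate}[(a)]
\item For an arc $e=(a,a')$, the density $\mu_e$ is a steady state. It tends to $1/\lambda(a,a')$ at $a$ and to $1/|\lambda(a',a)|$ at $a'$. For $\phi\in C^2(\Db)$,
\[
\mu_e(\LL\phi)=\phi(a')-\phi(a),\qquad I_e(\mu_e)+\mu_e(D)=w_e .
\]
\item A steady state with bounded density on an arc $e$ is a multiple of $\mu_e$.
\item If an edge carries a steady state of finite energy, then it is an arc $e$ and the steady state is a multiple of $\mu_e$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:edge}.
\end{proof}

Let $H^1_c$ denote the compactly supported functions in $H^1(\R^d)$, and let
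\[
\mathcal M=\Big\{\psi^2:\ \psi\in H^1_c,\ \int\kappa\psi^2=1\Big\}.
\]
Since $\Gamma\big((\psi_1^2+\psi_2^2)^{1/2}\big)\le\Gamma(\psi_1)+\Gamma(\psi_2)$, the set $\mathcal M$ is convex and $I$ is convex on it. The next lemma says that almost stationary densities split into steady states on faces.

\begin{lem}\label{lem:compact}
Let $\mu_n\in\mathcal M$ satisfy $\sup_nI(\mu_n)<\infty$ and $\mu_n(\LL\phi)\to0$ for all $\phi\in C^2(\Db)$. Along a subsequence, $\kappa\mu_n$ converges weakly on $\Db$ to $\sum_\F\kappa\mu_\F$. Here the sum runs over faces of positive dimension, each $\mu_\F$ is zero or a steady state on $\F$, and
\[
\sum_\F I_\F(\mu_\F)\le\liminf_nI(\mu_n).
\]
Moreover, $\mu_n(g)\to\sum_\F\mu_\F(g)$ for every continuous $g$ with $|g|\le C\kappa$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:compact}.
\end{proof}

\subsection{An entropy production inequality}

For $\phi\in C^\infty(\Db)$ and $\omega=e^\phi$, put $\beta_\omega=\beta-G\nabla\phi$ and
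\[
D_\omega=\omega^{-1}\dv(\omega\beta_\omega)=D+\beta\cdot\nabla\phi-\dv(G\nabla\phi)-\Gamma(\phi).
\]
Then $\omega$ is bounded above and away from zero, $|D_\omega|\le C\kappa$, and
\begin{equation}\label{eq:weighted}
\LL=\omega^{-1}\dv(\omega G\nabla\,\cdot\,)+\beta_\omega\cdot\nabla .
\end{equation}
Expanding $\Gamma(\psi e^{\phi/2})$ and integrating the cross term by parts gives, for $\psi\in H^1_c$ and $\mu=\psi^2\omega$,
\begin{equation}\label{eq:gauge}
I(\mu)+\mu(D+\LL\phi)=\int\big[4\Gamma(\psi)+D_\omega\psi^2\big]\omega .
\end{equation}
Call $g\in C^\infty(\Db)$ \emph{admissible} if $g\ge0$, $g$ vanishes on $V$, and $\mu_e(g)<w_e$ for every arc $e$. By (A3), $g=0$ is admissible.

\begin{lem}\label{lem:corrector}
Suppose that no face $\F\ne\D$ of dimension at least two carries a steady state of finite energy, and let $g$ be admissible. Then there are $\omega$ as above, $c>0$ and $0\le h\in C_c(\D)$ such that
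\begin{equation}\label{eq:coercive}
\int\big[(4-c)\Gamma(\psi)+(D_\omega-g+h)\psi^2\big]\omega\ \ge\ c\int\kappa\psi^2\omega\qquad\text{for all }\psi\in H^1_c .
\end{equation}
If $\D$ carries no steady state of finite energy either, one can take $h=0$.
\end{lem}

\begin{proof}
Choose smooth functions $\phi_1,\phi_2,\dots$ that are dense in $C^2(\Db)$. For the first claim choose $0\le h_n\in C_c(\D)$ increasing to $\infty$ everywhere on $\D$, and for the second take $h_n=0$. The functional $P_n(\mu)=I(\mu)+\mu(D-g+h_n)$ is convex on $\mathcal M$, and it is bounded below by \eqref{eq:kappa}. Thus
\[
\mathcal K_n=\big\{(s,\mu(\LL\phi_1),\dots,\mu(\LL\phi_n)):\ \mu\in\mathcal M,\ s\ge P_n(\mu)\big\}
\]
is a convex subset of $\R^{n+1}$.

Suppose that $0\in\overline{\mathcal K_n}$ for every $n$. Then there are $\mu_n\in\mathcal M$ with $P_n(\mu_n)\le1/n$ and $|\mu_n(\LL\phi_j)|\le1/n$ for $j\le n$. By \eqref{eq:kappa}, $I(\mu_n)+\mu_n(h_n)$ is bounded and $\mu_n(\LL\phi)\to0$ for all $\phi\in C^2(\Db)$. Apply Lemma~\ref{lem:compact}. All the limits $\mu_\F$ have finite energy. We have $\mu_\D=0$, in the first case because $\mu_n(h_n)$ is bounded, and in the second by assumption. By hypothesis and Lemma~\ref{lem:edge}(c), the limit is therefore $\sum_ej_e\mu_e$ with $j_e\ge0$ and $\sum_ej_e\mu_e(\kappa)=1$. Lemma~\ref{lem:edge}(a) now gives the contradiction
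\[
0\ \ge\ \liminf_nP_n(\mu_n)\ \ge\ \sum_ej_e\big(w_e-\mu_e(g)\big)\ >\ 0 .
\]

So for some $n$, a linear functional $(\alpha_0,\dots,\alpha_n)$ has positive infimum on $\mathcal K_n$. Since $s$ is unbounded above on $\mathcal K_n$, we have $\alpha_0\ge0$. Since $s$ is bounded below, we can increase $\alpha_0$ slightly and assume $\alpha_0>0$. Put $\phi=\sum_{j\ge1}\alpha_j\phi_j/\alpha_0$ and $h=h_n$. By homogeneity and \eqref{eq:gauge}, there is $c_0>0$ with
\[
\int\big[4\Gamma(\psi)+(D_\omega-g+h)\psi^2\big]\omega\ge c_0\int\kappa\psi^2\omega\qquad\text{for all }\psi\in H^1_c .
\]
Multiply this by $1-\eps$ and use $|D_\omega-g|\le C\kappa$ and $h\ge0$. For small $\eps$ we obtain \eqref{eq:coercive}.
\end{proof}

We now use the first part of the lemma to remove its hypothesis.

\begin{prop}\label{prop:liouville}
No face of dimension at least two carries a steady state of finite energy. Consequently, for every admissible $g$, inequality \eqref{eq:coercive} holds with $h=0$.
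\end{prop}

\begin{proof}
Otherwise take a face of minimal dimension $\ge2$ with such a steady state $\mu$. Restricting the system to its closure, we may assume that this face is $\D$. Lemma~\ref{lem:corrector} with $g=0$ provides $\omega,c,h$. Put $f=\mu/\omega>0$, and let $B_r\subset\R^d$ be the ball of radius $r$ around the origin.

\textbf{1.} \emph{There are $r_n\to\infty$ with $\max_{\partial B_{r_n}}f\to0$.} Let first $d\ge3$. Since $\nabla\sqrt\mu\in L^2$, the Sobolev inequality gives a constant $c_1$ with $\sqrt\mu-c_1\in L^{2d/(d-2)}$. As $\mu(\kappa)<\infty$ and the slabs \eqref{eq:slab} have infinite volume, $c_1=0$. The density solves the uniformly elliptic equation $\dv(G\nabla\mu-\beta\mu)=0$, whose coefficients are bounded. Hence its supremum on any unit ball is at most a constant times its $L^{d/(d-2)}$ norm on the doubled ball \cite[Theorem 8.17]{GT}. So $\mu\to0$ at infinity.

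Let now $d=2$. For $r\ge1$, the circle $\partial B_r$ meets a slab \eqref{eq:slab} in a set of length at least one. Bound the minimum of $\mu$ on this set by its mean, and the oscillation of $\sqrt\mu$ on the circle by the Cauchy--Schwarz inequality. This gives
\[
\max_{\partial B_r}\mu\le Cr\int_{\partial B_r}\big(|\nabla\sqrt\mu|^2+\kappa\mu\big).
\]
The integral is an integrable function of $r$, so the right side has lower limit zero.

\textbf{2.} \emph{Truncation.} Fix $s>0$, and let $\Theta(y)=y/(s+y)$, $\psi=\sqrt{\Theta(f)}$ and $\eps_n=\max_{\partial B_{r_n}}\psi^2\to0$. Define $p$ by $p(0)=0$ and $p'(y)=\mathbf 1_{\{\Theta(y)>\eps_n\}}\Theta'(y)/y$. Then $p(f)$ is Lipschitz on $B_{r_n}$ and vanishes on its boundary. The vector field $\omega(G\nabla f-f\beta_\omega)=G\nabla\mu-\beta\mu$ is divergence free. Integrating it against $\nabla p(f)$, and using $f\nabla p(f)=\nabla(\psi^2-\eps_n)_+$, we get
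\[
\int_{B_{r_n}}\Big[\mathbf 1_{\{\psi^2>\eps_n\}}\frac{\Theta'(f)}f\Gamma(f)+D_\omega(\psi^2-\eps_n)_+\Big]\omega=0 .
\]
Since $\Theta'(y)\le\Theta(y)/y$, we have $4\Gamma(\psi)\le\Theta'(f)\Gamma(f)/f$. Also $\kappa\psi^2\le\kappa f/s$ is integrable. Fatou's lemma and dominated convergence yield
\[
\int\big[4\Gamma(\psi)+D_\omega\psi^2\big]\omega\le0 .
\]

\textbf{3.} Apply \eqref{eq:coercive} to $(\psi-\sqrt{\eps_n})_+\mathbf 1_{B_{r_n}}\in H^1_c$ and let $n\to\infty$. By Step 2 and $\psi\le1$,
\[
c\int\kappa\,\frac f{s+f}\,\omega\le\int h\omega<\infty .
\]
As $s\downarrow0$, the left side tends to $c\int\kappa\omega$, which is infinite by \eqref{eq:slab}. This is a contradiction.
\end{proof}

The inequality translates into a bound along single trajectories.

\begin{prop}\label{prop:path}
Let $0\le g\in C^\infty(\Db)$ vanish on $V$. Then, almost surely,
\begin{equation}\label{eq:path}
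\limsup_{t\to\infty}\nu_t(g)\le(d-1)\max_e\frac{\mu_e(g)}{w_e},
\end{equation}
where the maximum is zero if there are no arcs.
\end{prop}

\begin{proof}
By scaling, it suffices to prove $\limsup\nu_t(g)\le d-1$ for admissible $g$. Take $\omega,c$ from Proposition~\ref{prop:liouville} and fix $q\ge\max\{2,4/c\}$. Let $B$ be a ball and let $0\le\zeta\in C^2(\overline B)$ vanish on $\partial B$. By \eqref{eq:weighted}, integration by parts, and \eqref{eq:coercive} with $\psi=\zeta^{q/2}$,
\begin{equation}\label{eq:Lq}
-\int_B\zeta^{q-1}\Big(\LL\zeta+\frac gq\zeta\Big)\omega
=\frac1q\int_B\Big[\Big(4-\frac4q\Big)\Gamma(\zeta^{q/2})+(D_\omega-g)\zeta^q\Big]\omega
\ge\frac cq\int_B\kappa\zeta^q\omega .
\end{equation}
Taking for $\zeta$ the positive principal Dirichlet eigenfunction of $\LL+g/q$, we see that the principal eigenvalue is negative. Hence, for each $T>0$, the problem
\[
-\Big(\LL+\frac gq\Big)\zeta=\frac{1-\zeta}T\ \text{ in }B,\qquad\zeta=0\ \text{ on }\partial B,
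\]
has a nonnegative classical solution; see \cite[Chapter 3]{Pinsky} for these facts.

The process $u(X(t))$ has bounded drift and diffusion coefficients. So there is a constant $r$ such that, almost surely, its exit time $\tau$ from $B=B_{rT}$ exceeds $2T$ for all large $T$. For this ball, \eqref{eq:Lq} and $\zeta^{q-1}(1-\zeta)\le1$ give
\begin{equation}\label{eq:volume}
\int_B\kappa\zeta^q\le\frac CT|B|\le CT^{d-1}.
\end{equation}
Put $Z(t)=\int_0^tg(X(s))\,\rmd s$. By It\^o's formula,
\[
e^{-t/T+Z(t)/q}\zeta(X(t))+\frac1T\int_0^te^{-s/T+Z(s)/q}\,\rmd s,
\]
stopped at $\tau$, is a nonnegative local martingale. Since $Z$ is nondecreasing, keeping only the integral over $[T,2T]$ gives
\[
e^{-2}\,\mathbb E_x\big[e^{Z(T)/q};\ \tau>2T\big]\le\zeta(x).
\]
Start the process uniformly in a fixed ball of $\R^d$. By \eqref{eq:volume} and H\"older's inequality, the mean of $\zeta$ over this ball is at most $CT^{(d-1)/q}$. Therefore, for $\eps>0$ and large $T$,
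\[
\mathbb P\big(Z(T)>(d-1+\eps)\ln T,\ \tau>2T\big)\le CT^{-\eps/q}.
\]
The Borel--Cantelli lemma along $T=2^n$ and the monotonicity of $Z$ prove the claim for Lebesgue almost every starting point. By ellipticity $X(1)$ has a density for every $X(0)\in\D$, so the Markov property extends the claim to all starting points.
\end{proof}

\subsection{Switches, time averages and physical measures}

A \emph{circulation} is a family $j_e\ge0$, indexed by the arcs, whose inflow equals its outflow at every corner. We can now prove the main result.

\begin{thm}[Logarithmic switching law]\label{thm:main}
Assume (A1)--(A3). There are deterministic numbers $\eta(\delta)$, tending to zero with $\delta$, such that for every $X(0)\in\D$ and every $\delta$ the following hold almost surely.
\begin{enumerate}[(a)]
\item $\int_0^t\kappa(X(s))\,\rmd s=O(\ln t)$. Every vague limit point of $\nu_t$ on $\Db\setminus V$ has the form $\sum_ej_e\mu_e$, where $j$ is a circulation with
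\[
\sum_ej_ew_e\le d-1 .
\]
\item The numbers of switches satisfy
\[
\limsup_{t\to\infty}\frac1{\ln t}\sum_ew_eN^\delta_e(t)\le d-1+\eta(\delta),\qquad\limsup_{t\to\infty}\frac{N_*^\delta(t)}{\ln t}\le\eta(\delta).
\]
\item For all $z\in\Db$ and every norm,
\[
\limsup_{t\to\infty}\|\bar X(t)-z\|\ \ge\ \tanh\Big(\frac w{2(d-1)}\Big)\dist(z,V).
\]
In particular, $\bar X(t)$ can converge only to a corner.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{1.} \emph{Occupation measures.} Proposition~\ref{prop:path} with $g=\kappa$ gives the first claim of (a). Hence every sequence $t_n\to\infty$ has a subsequence along which $\nu_t$ converges vaguely, to $\nu$ say. Applying the proposition to a countable dense family, we find that, almost surely, every such $\nu$ satisfies
\begin{equation}\label{eq:nu}
\nu(g)\le(d-1)\max_e\mu_e(g)/w_e\qquad\text{for all }0\le g\in C_c(\Db\setminus V).
\end{equation}
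Thus $\nu\le(d-1)\sum_e\mu_e/w_e$. So $\nu$ is carried by the arcs and has bounded density on each.

For smooth $\phi$, the martingale part of $\phi(X(t))$ has quadratic variation at most $C\int_0^t\kappa(X)\,\rmd s=O(\ln t)$, by \eqref{eq:kappa}. Being a time-changed Brownian motion, it is $o(\ln t)$. As $\phi$ is bounded, $\nu_t(\LL\phi)\to0$. By density and \eqref{eq:kappa}, this holds almost surely for all $\phi\in C^2(\Db)$ at once. Hence $\nu(\LL\phi)=0$ whenever $\phi$ is constant near each corner. It follows that the restriction of $\nu$ to each arc is zero or a steady state, and Lemma~\ref{lem:edge}(b) gives $\nu=\sum_ej_e\mu_e$. Taking $\phi$ equal to $1$ near one corner and $0$ near the others shows, by Lemma~\ref{lem:edge}(a), that $j$ is a circulation. Taking $g$ in \eqref{eq:nu} with $\mu_e(g)=w_e$ for all $e$ completes (a).

\textbf{2.} \emph{Switches.} Write $\delta=e^{-2r}$. Fix a smooth nondecreasing $H$ with $H=0$ on $(-\infty,-2]$ and $H=1$ on $[-1,\infty)$, and put $h_a=H(r^{-1}\ln m_a)$. This smooth function is $0$ on $\U_a$. It is $1$ on every other $\U_{a'}$ and on every edge that does not end at $a$.

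Let $e$ be an arc with an end at $a$, and let $\lambda\ne0$ be the invasion rate at $a$ along it. Use the coordinate $u$ with $a$ at $-\infty$, so that $\ln m_a=u-\ln(1+e^u)$. On $e$, the function $\LL h_a$ is supported in an interval $[-2r+O(1),-r+O(1)]$, where
\[
\LL h_a=\frac\lambda r\,H'\Big(\frac ur\Big)+O(r^{-2}),\qquad\mu_e=\frac1{|\lambda|}+o(1)\qquad(r\to\infty).
\]
So, as $\delta\to0$, the integral $\mu_e((\LL h_a)_+)$ tends to $1$ if $e$ leaves $a$, and to $0$ if $e$ enters $a$.

Let $Q=\{x:m_b(x)\ge\delta\text{ for all }b\in V\}$. The sets $e\cap Q$ are compact and pairwise disjoint. Fix corners $a\ne a'$. Choose a smooth $\chi:\Db\to[0,1]$ that vanishes near $e\cap Q$ for each arc $e=(a,a'')$ with $a''\ne a'$, and equals $1$ on $\U_{a'}$ and near $e\cap Q$ for all other arcs. Then $\phi=\chi h_a$ is nonnegative, vanishes on $\U_a$ and equals $1$ on $\U_{a'}$. While the label is $a$, the process lies in $\U_a\cup Q$. Summing It\^o's formula for $\phi$ over these periods gives
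\[
N^\delta_{(a,a')}(t)\le\int_0^t\big(\mathbf 1_Q(\LL\phi)_+\big)(X(s))\,\rmd s+o(\ln t),
\]
where the martingale term is bounded as in Step 1. The integrand is upper semicontinuous with compact support in $\Db\setminus V$. So along any sequence of times with $\nu_t\to\sum_ej_e\mu_e$,
\begin{equation}\label{eq:count}
\limsup\frac{N^\delta_{(a,a')}(t)}{\ln t}\le j_{(a,a')}+\eta_0(\delta)\sum_ej_e .
\end{equation}
Here $\eta_0(\delta)\to0$ is deterministic, and $j_{(a,a')}=0$ if $(a,a')$ is not an arc. Together with (a), this proves (b).

\textbf{3.} \emph{Time averages.} On $\U_a\cup Q$ we have $\|x-a\|\le C_\delta\kappa(x)$. Hence, by (a),
\begin{equation}\label{eq:stay}
\int_t^{t'}\|X(s)-a\|\,\rmd s=O(\ln t')\qquad\text{if the label is $a$ throughout }(t,t').
\end{equation}
Part (a) also gives $\tau_0<\infty$. Let $1<\theta<e^{w/(d-1)}$. By (b), $\limsup N^\delta(t)/\ln t<1/\ln\theta$ for small rational $\delta$. So for infinitely many $t=\theta^n$ the label is constant on $(t,\theta t)$, equal to $a$ say. For these $t$, \eqref{eq:stay} gives
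\[
\theta\big(\bar X(\theta t)-z\big)-\big(\bar X(t)-z\big)=(\theta-1)(a-z)+o(1).
\]
Therefore $\limsup\|\bar X(t)-z\|\ge\frac{\theta-1}{\theta+1}\dist(z,V)$. Letting $\theta\uparrow e^{w/(d-1)}$ proves (c).
\end{proof}

\begin{thm}[Lock-in or no time average]\label{thm:dichotomy}
Assume (A1)--(A3) and hyperbolicity. For every $X(0)\in\D$ and every $\delta$, almost surely exactly one of the following occurs.
\begin{enumerate}[(i)]
\item $X(t)$ converges exponentially fast to a sink.
\item $\bar X(t)$ does not converge, and $c\ln t\le N^\delta(t)\le C\ln t$ for all large $t$, with deterministic $c,C>0$.
\end{enumerate}
Each sink is the limit with positive probability. The physical measures are exactly the Dirac measures at the sinks. If the arcs contain no directed cycle, then (i) has probability one.
\end{thm}

\begin{proof}
If $\bar X(t)$ converges, its limit is a corner $a$ by Theorem~\ref{thm:main}(c). The empirical measures then converge to $\delta_a$, because $a$ is an extreme point. By \eqref{eq:log}, $t^{-1}\ln X_i(t)\to\ell_i(a)$. For $i\notin a$ this limit is nonpositive, hence negative by hyperbolicity. So (i) holds.

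If the label is $a$ on $(t,t')$, then \eqref{eq:log} and \eqref{eq:stay} give
\begin{equation}\label{eq:linear}
\ln X_i(t')=\ln X_i(t)+\ell_i(a)(t'-t)+o(t').
\end{equation}
If $a$ is not a sink, some $\ell_i(a)$ is positive. Since $-Ct\le\ln X_i(t)\le0$ for large $t$, this forces $t'\le C't$ for large $t$, with a deterministic $C'\ge2$ that does not depend on $\delta$. If $a$ is a sink, $t$ is large and $t'\ge2t$, then \eqref{eq:linear} puts $X(t')$ in $\U_a$, so $t'$ is not a switching time. Hence there are two cases. Either there is a last label, which is a sink, and \eqref{eq:linear} gives (i). Or
\begin{equation}\label{eq:ratio}
\tau_{n+1}\le C'\tau_n\qquad\text{for all large }n,
\end{equation}
which gives the lower bound in (ii). The upper bound is Theorem~\ref{thm:main}(b).

Let $a$ be a sink and $\phi=\sum_{i\notin a}x_i^p$. Since $\LL x_i^p=px_i^p(\ell_i+\frac p2|R_i|^2)$, we have $\LL\phi\le-c\phi$ on $\{\phi<\eps\}$ for small $p,\eps>0$. By ellipticity the process reaches $\{\phi<\eps/2\}$ with positive probability. From there, $e^{ct}\phi(X(t))$ is a nonnegative supermartingale until the exit from $\{\phi<\eps\}$. So with probability at least $\frac12$ there is no exit, and then $X(t)\to a$. Conversely, convergence of the empirical measures implies convergence of $\bar X(t)$, and hence (i). This identifies the physical measures.

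Finally, if there is no directed cycle, the only circulation is zero. Then \eqref{eq:count} gives $N^\delta(t)=o(\ln t)$, which excludes (ii).
\end{proof}

\begin{cor}\label{cor:games}
Consider any finite game with noise satisfying (A1) and (A2). Almost surely, for all $z\in\Db$,
\[
\limsup_{t\to\infty}\|\bar X(t)-z\|\ge\frac{\min\{1,\gamma/\Delta\}}{d-1}\dist(z,V).
\]
Suppose moreover that all $\gamma(a,a')$ are smaller than every positive gain from a unilateral deviation between corners. Then the physical measures are the Dirac measures at the pure Nash equilibria. If, in addition, there is no cycle of strictly profitable deviations, then $X(t)$ converges almost surely to a pure Nash equilibrium.
\end{cor}
\begin{proof}
The bound follows from Theorem~\ref{thm:main}(c), Lemma~\ref{lem:games} and the concavity of $\tanh$ on $[0,\infty)$. Under the smallness condition the system is hyperbolic, the arcs are the strictly profitable deviations, and the sinks are the pure equilibria. Apply Theorem~\ref{thm:dichotomy}.
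\end{proof}

\begin{remark}\label{rem:main}
\begin{enumerate}[(i)]
\item The inequality in (A3) must be strict. If $u(X(t))$ is a standard Brownian motion, then all invasion rates vanish and $\int_0^t\kappa(X)\,\rmd s$ is typically of order $\sqrt t$.
\item Corrections that vanish at the corners cannot restore convergence. For example, let $\xi$ be the deterministic replicator vector field, and let the players look ahead by using $v(x+\alpha\xi(x))$, $\alpha>0$, in place of $v(x)$. In a two-player zero-sum game whose equilibrium $z$ is unique and interior, the noiseless dynamics satisfies
\[
\frac{\rmd}{\rmd t}\Big(-\sum_iz_i\ln x_i\Big)=-\alpha\sum_k\sum_{i\in S_k}x_i\big(v_i(x)-\pi_k(x)\big)^2,
\]
so every interior orbit converges to $z$. The invasion rates do not depend on $\alpha$. With noise, the bound of Corollary~\ref{cor:games} therefore holds unchanged for every $\alpha$.
\item The general model of \cite{EP} only asks that the noise be Lipschitz with $|R_i|^2+|R_j|^2\ge c$ for distinct strategies of one player. In two-player zero-sum games this already excludes a mixed limit of $\bar X$. Indeed, suppose $\bar X(t)\to z$ and $z_i>0$. For each $\eps>0$ and all large $t$, we have $X_i\ge z_i/2$ somewhere in $[t,(1+\eps)t]$. So $\ln X_i(t)=o(t)$ by \eqref{eq:log}. The function $\sum_iz_iF_i(x)=z\cdot v(x)$ is linear and vanishes at $z$. Hence \eqref{eq:log} shows that the time average of $\sum_iz_i|R_i|^2$ tends to zero, which forces $z\in V$.
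\end{enumerate}
\end{remark}

\section{Examples revisited}

In this section the noise is standard, with all $\sigma_i=\sigma$. The examples show that the bounds above are sharp.

\subsection{Zero-sum games}

In a two-player zero-sum game, the time averages approach an explicit polyhedral set.

\begin{prop}\label{prop:zerosum}
Let $\Phi(x)=\sum_{k=1,2}\max_{i\in S_k}\big[v_i(x)-\sigma^2(1-x_i)\big]$. Then $\Phi(\bar X(t))\to0$ almost surely. If the equilibrium $z$ is unique and not pure, there is a constant $C$, depending only on the game and the norm, such that for $0<\sigma^2\le\Delta$, almost surely,
\[
C^{-1}\sigma^2\le\limsup_{t\to\infty}\|\bar X(t)-z\|\le C\sigma^2 .
\]
\end{prop}
\begin{proof}
We have $\frac12|R_i|^2=\sigma^2(1-x_i)+O(\kappa)$, and $v_i$ is linear. Let $\bar\pi_k$ be the time average of $\pi_k(X)$. By \eqref{eq:log} and Theorem~\ref{thm:main}(a),
\begin{equation}\label{eq:zs}
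t^{-1}\ln X_i(t)=v_i(\bar X)-\sigma^2(1-\bar X_i)-\bar\pi_k+o(1),\qquad i\in S_k .
\end{equation}
The maximum of the left side over $S_k$ tends to zero, and $\bar\pi_1+\bar\pi_2=0$. This proves the first claim. It follows that the duality gap $\sum_k\max_{i\in S_k}v_i$, evaluated at $\bar X(t)$, is at most $2\sigma^2+o(1)$. The gap is convex, piecewise linear and nonnegative, and vanishes only at $z$. So it is at least $c\|x-z\|$, which gives the upper bound. The lower bound is Corollary~\ref{cor:games}.
\end{proof}

\subsection{Matching Pennies}

Return to Example~\ref{ex:standard} with $\sigma^2<2$, and write $\rho=(2+\sigma^2)/(2-\sigma^2)$. There is no sink, so there is no physical measure. This corrects the discussion in \cite[Section 5.1]{EP}, where a mixture of the four Dirac measures is called physical. In this two-dimensional case the correction also follows from \cite[Proposition 2.8]{BRY}.

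Summing \eqref{eq:zs} over the four strategies gives $-\sum_i\ln X_i(t)=2\sigma^2t+o(t)$. Applying \eqref{eq:linear} to the invading strategy, we get
\[
(2-\sigma^2)(\tau_{n+1}-\tau_n)\le2\sigma^2\tau_n+o(\tau_n),
\]
that is, $\tau_{n+1}\le(\rho+o(1))\tau_n$. Hence $\liminf wN^\delta(t)/\ln t\ge1=d-1$, and the first inequality of Theorem~\ref{thm:main}(b) becomes an equality as $\delta\to0$.

\subsection{Cyclic competition in any dimension}

Take a single population ($K=1$) with strategies $\mathbb Z/(d+1)\mathbb Z$ and $F_i=(Mx)_i-x\cdot Mx$, where $M$ has zero diagonal. Then $\lambda(a,i)=M_{ia}-\sigma^2$. Given $\rho>1$ and $\eps>0$, choose $M$ so that
\[
\lambda(a,a+1)=1,\qquad\lambda(a,a-1)=-\rho,\qquad\lambda(a,i)=-\eps\ \text{ otherwise}.
\]
Then (A3) holds, there is no sink, and the arcs are the pairs $(a,a+1)$, all with $w_e=\ln\rho$. Let $\theta>1$ solve $\eps\sum_{j=1}^{d-2}\theta^{-j}+\rho\theta^{1-d}=1$, and put
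\[
y_j(n)=-\ln X_{a(n)+j}(\tau_n),\qquad Y_n=\sum_{j=1}^d\theta^{-j}y_j(n).
\]
The sum $\sum_i\ell_i$ takes the same negative value at every corner. By \eqref{eq:log} and Theorem~\ref{thm:main}(a), $Y_n$ is therefore comparable to $\tau_n$ for large $n$. So $Y_{n+1}\le CY_n$ by \eqref{eq:ratio}, with $C$ independent of $\delta$.

If $a(n+1)=a(n)+1$, then \eqref{eq:linear} gives, up to errors $o(\tau_n)$,
\begin{gather*}
\tau_{n+1}-\tau_n=y_1(n),\qquad y_j(n+1)=y_{j+1}(n)+\eps y_1(n)\quad(j\le d-2),\\
y_{d-1}(n+1)=y_d(n)+\rho y_1(n),\qquad y_d(n+1)=0 .
\end{gather*}
Thus $Y_{n+1}=(\theta+o(1))Y_n$ at such a switch, and
\[
\ln t\le(\ln\theta+o(1))N^\delta(t)+CN_*^\delta(t).
\]
By Theorem~\ref{thm:main}(b), $\liminf_t\sum_ew_eN_e^\delta(t)/\ln t\ge\ln\rho/\ln\theta-C\eta(\delta)$. As $\eps\to0$ we have $\ln\rho/\ln\theta\to d-1$. So the constant $d-1$ in Theorem~\ref{thm:main} cannot be lowered in any dimension.

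\section{Conclusion}

Under nondegenerate It\^o payoff noise, mixed equilibria lose their interpretation as long-run frequencies of replicator dynamics in every finite game. Each switch expands volume, and this limits the players to a bounded number of switches per unit of logarithmic time, on average. Unless play locks in, single episodes of nearly pure play therefore keep occupying a fixed fraction of the whole history.

Our results do not say which circulation is selected when the arcs contain several cycles. We also do not know whether the constant $d-1$ is optimal among multilinear games when $d>2$, or how far (A2) can be weakened outside the zero-sum case.

\appendix

\section{Steady states on edges (Lemma~\ref{lem:edge})}\label{app:edge}

Consider an edge with $a$ at $u=-\infty$ and $a'$ at $u=+\infty$. At the two ends, $\beta$ converges exponentially fast to $\beta_-=\lambda(a,a')$ and $\beta_+=-\lambda(a',a)$. Assumption (A3) says that $\beta_-<\beta_+$, for either orientation. The steady states are the positive solutions of
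\[
\beta\mu-G\mu'=J
\]
with constant $J$, and they satisfy $I(\mu)=\int(\beta\mu-J)^2/(G\mu)$.

\textbf{(a)} On an arc, $0<\beta_-<\beta_+$. Differentiation shows that $\mu_e$ solves the equation with $J=1$, and dominated convergence gives $\mu_e(\pm\infty)=1/\beta_\pm$. Integration by parts gives
\[
\mu_e(\LL\phi)=\int\phi'(\beta\mu_e-G\mu_e')=\phi(a')-\phi(a).
\]
Moreover,
\[
I_e(\mu_e)+\mu_e(D)=\int\Big[(\beta\mu_e-1)\frac{\mu_e'}{\mu_e}+\beta'\mu_e\Big]=\big[\beta\mu_e-\ln\mu_e\big]_{-\infty}^{\infty}=\ln\frac{\beta_+}{\beta_-}=w_e .
\]

\textbf{(b)} On an arc the general solution is $J\mu_e+C_0\exp\int_0^u\beta/G$. The second term grows exponentially at $+\infty$ unless $C_0=0$.

\textbf{(c)} Let $\mu$ have finite energy. If $J=0$, then $\mu$ is a multiple of $\exp\int_0^u\beta/G$. Since $\beta_+>0$ or $\beta_-<0$, it grows exponentially at an end where $\beta$ has a nonzero limit, so $I(\mu)=\infty$. Hence $J\ne0$, and we orient the edge so that $J>0$.

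If $\beta_-<0$, then $(\beta\mu-J)^2/\mu\ge4|\beta|J$ near $-\infty$, so $I(\mu)=\infty$. If $\beta_-=0$, then $\beta$ is integrable near $-\infty$, and Gronwall's inequality gives $\mu\le C(1+|u|)$ there. Thus $\beta\mu\to0$, and the integrand of $I(\mu)$ is at least $c/(1+|u|)$ near $-\infty$. Again $I(\mu)=\infty$. So $\beta_->0$ and the edge is an arc. In the general solution from (b), positivity excludes $C_0<0$ and finite energy excludes $C_0>0$. \qed

\section{Splitting into faces (Lemma~\ref{lem:compact})}\label{app:compact}

Pass to a subsequence along which the probability measures $\kappa\mu_n$ converge weakly on $\Db$. Write $\mu_n=\psi_n^2$.

\textbf{1.} \emph{No mass at corners.} Use the coordinates based at a corner $a$, in which $\kappa\le C\sum_ie^{u_i}$. On almost every line parallel to the $i$-th axis we have, for $u_i\le-1$,
\[
\psi_n(u)^2\le2\int_{-1}^0\psi_n^2+2|u_i|\int_{-\infty}^0|\partial_i\psi_n|^2,
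\]
where the integrals run along that line. Multiply by $e^{u_i}$, and integrate over $u_i<-r$ and over nonpositive values of the other coordinates. Summing over $i$ and using \eqref{eq:slab} gives, for $r\ge1$,
\[
\int_{\{\max_iu_i<-r\}}\kappa\mu_n\le C(1+r)e^{-r}\big(1+I(\mu_n)\big).
\]
So the limit gives no mass to $V$, and we can write it as $\kappa\mu$, where $\mu=\sum_\F\mu_\F$ is a Radon measure on $\Db\setminus V$. If $g$ is continuous and $|g|\le C\kappa$, then $g/\kappa$ is bounded and continuous off $V$, so $\mu_n(g)\to\mu(g)$. In particular, $\mu(\LL\phi)=0$ for all $\phi\in C^2(\Db)$.

\textbf{2.} \emph{Each part is steady.} Fix a face $\F$ of positive dimension and one of its corners. Write the corresponding coordinates as $u=(u',u'')$, where $u'$ are the coordinates on $\F$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\chi_r=\prod_i\chi(u_i''+r)$ for $r\ge0$.

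For $\phi\in C_c^\infty(\F)$, the function $\phi(u')\chi_r$ is smooth and compactly supported in the variables $e^{u_i}\in[0,\infty)$. So it extends smoothly to $\Db$. Its $u$-derivatives are bounded uniformly in $r$. Its support stays in a fixed compact subset of $\Db\setminus V$ and shrinks to $\operatorname{supp}\phi\subset\F$ as $r\to\infty$. Thus $\LL(\phi\chi_r)\to\mathbf 1_\F\LL_\F\phi$ pointwise and boundedly, and dominated convergence gives $\mu_\F(\LL_\F\phi)=0$.

\textbf{3.} \emph{Lower semicontinuity.} For a smooth vector field $\xi$ on $\R^d$, put $E(\xi)=-2\dv(G\xi)-\xi\cdot G\xi$. The inequality
\[
(2\nabla\psi_n-\psi_n\xi)\cdot G(2\nabla\psi_n-\psi_n\xi)\ge0
\]
and integration by parts give $I(\mu_n)\ge\mu_n(E(\xi))$.

On each face $\F$ with $\mu_\F\ne0$, choose a smooth compactly supported vector field $\xi_\F$. Extend it to $\xi_\F(u')\chi_r$ as in Step 2, with zero $u''$-components. For large $r$ these extensions have disjoint supports in $\Db$, so $E$ is additive on their sum. The function $E(\xi_\F\chi_r)$ is continuous with compact support in $\Db\setminus V$. As $r\to\infty$, it converges boundedly to $\mathbf 1_\F E_\F(\xi_\F)$, where $E_\F$ is the same expression for the restricted system. Here we use that the vector fields $\partial/\partial u_i''$ vanish on $\F$. Letting $n\to\infty$ and then $r\to\infty$, we obtain
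\[
\liminf_nI(\mu_n)\ge\sum_\F\int_\F\big(2\,\xi_\F\cdot G\nabla\mu_\F-\mu_\F\,\xi_\F\cdot G\xi_\F\big).
\]
Finally, take $\xi_\F=\vartheta\nabla\ln\mu_\F$ with smooth compactly supported cutoffs $0\le\vartheta\uparrow1$. The integrand becomes $(2\vartheta-\vartheta^2)\Gamma(\mu_\F)/\mu_\F$, so the right side increases to $\sum_\F I_\F(\mu_\F)$. \qed

\end{document}
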